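\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bt}{\bar\tau}
\newcommand{\bZ}{\bar Z}
\newcommand{\bX}{\bar X}

\title{A Short Proof of the Sharp Discretization Error\\
for First Hitting Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained analysis of the Euler discretization of first
hitting diffusion models. Ye, Wu and Liu state that the squared Wasserstein
distance between the exact and the simulated exit distributions, conditioned on
hitting by time $T$, is $O(e^{cT}\Delta)$ for step size $\Delta$. For the
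quadratic distance used in their proof this is false, already for Brownian
motion in an interval. Under the same assumptions we prove the optimal
replacement, $\W_2^2=O(e^{cT}\Delta^{1/2})$. The argument covers every order $p$
and gives the stated bound for $\W_p$ when $p<1$; for every $p\ge1$ we give a
counterexample. Technically, we replace the exit time theory on which the
original argument relies by a halving argument and one application of It\^o's
formula. A second application handles the conditioning.
\end{abstract}

\section{Introduction}

Diffusions stopped at a boundary are used throughout simulation, from Dirichlet
problems to barrier options. The first hitting diffusion models (FHDM) of Ye, Wu
and Liu \cite{ye} bring them to generative modeling: a sample is the point at
which a learned diffusion leaves a set $V$. In practice the diffusion is run on
a time grid, and runs that have not exited by a deadline $T$ are discarded.

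The resulting error has two sources: 1) the \emph{path error} of the Euler
scheme, which is classical; and 2) the \emph{stopping error}, which arises
because the two processes exit at different times, possibly on different sides
of the deadline. Theorem~1 of \cite{ye} states that the laws $\pi_T$ and
$\bar\pi_T$ of the exact and simulated samples satisfy
\begin{equation}\label{eq:claim}
\W^2[\bar\pi_T,\pi_T]=O(e^{cT}\Delta).
\end{equation}
The statement does not name the order of the Wasserstein distance, but the main
text and the proof use order two. The proof quotes its central estimate from
Bouchard, Geiss and Gobet \cite{bgg}.

In this work, we look for a direct proof. \emph{We do not prove
\eqref{eq:claim} for $\W_2$, because it is false.} We prove the best bound that
holds under the assumptions of \cite{ye}, namely
$\W_2^2=O(e^{cT}\Delta^{1/2})$, along with its analogue for every $\W_p$. The
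proof uses only It\^o's formula, the Burkholder--Davis--Gundy (BDG) inequality
and Gronwall's lemma. In particular, the finite-horizon estimate from
\cite{bgg} is proved here and not quoted.

\section{Main Framework}

\subsection{First Hitting Diffusions and Their Euler Schemes}

Let $V\subset\R^d$ be open, $T\ge1$, and let $R\subset[0,T]$ be a finite grid
containing $0$. Write $[t]$ for the last grid point not after $t$, and
$\Delta\le1$ for the length of the longest interval into which $R$ cuts $[0,T]$.
Consider
\[
dZ_t=b(Z_t)\,dt+\sigma(Z_t)\,dW_t,\qquad
d\bZ_t=b(\bZ_{[t]})\,dt+\sigma(\bZ_{[t]})\,dW_t,
\]
where $\bZ_0=Z_0\in V$ may be random and is independent of $W$. Let $(\F_t)$ be
the usual filtration of $(Z_0,W)$. With $\inf\emptyset=\infty$, set
\[
\tau=\inf\{t\ge0:Z_t\notin V\},\qquad \bt=\inf\{t\in R:\bZ_t\notin V\},\qquad
A=\{\tau\le T\},\qquad \bar A=\{\bt\le T\}.
\]
Then $\pi_T$ is the law of $Z_\tau$ given $A$, and $\bar\pi_T$ is the law of
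$\bZ_{\bt}$ given $\bar A$. For $p>0$, let $\W_p^p$ be the minimum of
$\E\|\xi-\bar\xi\|^p$ over all couplings. We keep the assumptions of \cite{ye}.

\begin{assumption}\label{as:1}
The coefficients $b,\sigma$ are $L$-Lipschitz, and $\|b\|+\|\sigma\|\le L$.
\end{assumption}

\begin{assumption}\label{as:2}
There are $\delta\in C_b^2(\R^d)$ and $r>0$ such that $V=\{\delta>0\}$ and
$\|\sigma^\top\nabla\delta\|\ge2/L$ on $\{|\delta|\le r\}$.
\end{assumption}

Neither ellipticity nor boundedness of $V$ is required. Our notation departs
from \cite{ye} in two places. There the condition is written with
$\sigma\nabla\delta$, which is the same for symmetric $\sigma$. Also, $\Delta$
is printed there as the shortest step, which cannot be intended, since one could
then shrink the bound by splitting a single cell. Our counterexamples use
$\sigma=I$ and uniform grids, so neither point affects them.

Constants $C,c$ depend only on $d,L,r,\|\delta\|_{C^2}$ and the exponents in
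use. We write $x\lesssim y$ for $x\le Ce^{cT}y$, and $x^-=\max(-x,0)$.

\subsection{Boundary Tools: Overshoot, Delay and Deadline}

We reduce the problem to one scalar process and estimate three things about it.
The proofs are in Appendix~\ref{apx:tools}. We first rescale $\delta$ so that
the noise across the boundary is nearly constant.

\begin{proposition}\label{pr:g}
There are $g\in C_b^2(\R^d)$, with the same sign as $\delta$, and constants
$r_0,K>0$ such that $X_t=g(Z_t)$ has drift $\beta_t$ and quadratic variation
rate $a_t$ satisfying
\[
|\beta_t|\le K,\qquad a_t\le K,\qquad
\tfrac34\le a_t\le\tfrac78\ \text{ whenever } |X_t|\le r_0 .
\]
\end{proposition}

\paragraph{Overshoot}
Put $\bX_t=g(\bZ_t)$. We collect the path error and the greatest depth that the
scheme reaches before it is stopped in one random variable:
\[
D=\sup_{t\le T}\big(\|Z_t-\bZ_t\|+|X_t-\bX_t|\big)+H,\qquad
H=\sup_{t\le\bt\wedge T}\bX_t^- .
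\]

\begin{proposition}\label{pr:D}
For every $q>0$, we have $\E D^q\lesssim\Delta^{q/2}$.
\end{proposition}

Intuitively, once the scheme is outside $V$, each further descent of order
$\sqrt\Delta$ gives the grid a fair chance to notice it.

\paragraph{Delay}
Let $\theta=\tau\wedge\bt\wedge T$ and $\eta=(\tau\vee\bt)\wedge T$ be the
earlier and the later of the two truncated hitting times. Since $X\ge0$ up to
$\tau$, with $X_\tau=0$, and $\bX\ge-H$ up to $\bt\wedge T$, with
$\bX_{\bt}\le0$, we have
\begin{equation}\label{eq:sandwich}
0\le X_\theta\le D\ \text{ on } A\cup\bar A,\qquad\qquad
X_t\ge-D\ \text{ for all } t\le\eta .
\end{equation}
From here on, the estimates use the scheme only through $D$ and
\eqref{eq:sandwich}. In particular, it does not matter which process exits
first.

\begin{proposition}\label{pr:delay}
For every positive $\F_\theta$-measurable $\ell$,
\[
\PP(\eta-\theta\ge\ell^2\mid\F_\theta)\lesssim\E[D\mid\F_\theta]/\ell .
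\]
\end{proposition}

This is gambler's ruin: a process that starts below $D$ is unlikely to stay
above $-D$ for long. Integrating over $\ell$ gives
$\E|\tau\wedge T-\bt\wedge T|\lesssim\sqrt\Delta$, the finite-horizon form of
the estimate that \cite{ye} takes from \cite{bgg}.

\paragraph{Deadline}
The two conditionings differ on the event $B=A\mathbin\triangle\bar A$. A short
delay can cause $B$ only if the earlier exit is close to time $T$. To measure
this, let $\lambda=\max(\sqrt{T-\theta},X_\theta)$.

\begin{proposition}\label{pr:deadline}
We have $\PP(\lambda\le\ell)\le C\ell^{5/4}$ for $0<\ell\le1$. Consequently, with
$S=1+\|Z_\theta\|+\|\bZ_\theta\|$ and any $q\ge0$,
\begin{equation}\label{eq:B}
\E[S^q;B]\lesssim(1+\E\|Z_0\|^q)\sqrt\Delta .
\end{equation}
\end{proposition}

The value $5/4$ is unimportant. Any exponent above $1$ would do.

\subsection{Discretization Error}

\begin{theorem}\label{th:main}
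Let Assumptions~\ref{as:1} and~\ref{as:2} hold, let $p>0$ and
$\E\|Z_0\|^p<\infty$, and suppose that $\PP(\tau\ge T-1)\le1/4$. Then there is
$\epsilon>0$ such that, for every grid with $\Delta\le\epsilon$,
\[
\W_p^p[\bar\pi_T,\pi_T]\le Ce^{cT}(1+\E\|Z_0\|^p)\,\omega_p(\Delta),\qquad
\omega_p(\Delta)=
\begin{cases}
\Delta^{p/2}, & p<1,\\
\Delta^{1/2}\log(e/\Delta), & p=1,\\
\Delta^{1/2}, & p>1.
\end{cases}
\]
\end{theorem}

Thus $\W_2^2=O(e^{cT}\Delta^{1/2})$, and \eqref{eq:claim} holds for $\W_p$ with
$p<1$. For a deterministic start, a translation removes the factor
$1+\E\|Z_0\|^p$. Intuitively, with probability of order $\sqrt\Delta$ one process
stops while the other returns to the interior and exits far away. These rare
runs dominate the cost once $p>1$. See Appendix~\ref{apx:main} for the proof.

\section{Related Work}

\paragraph{Analysis of First Hitting Models}
The argument for \eqref{eq:claim} in \cite{ye} has three gaps. The quoted exit
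time bound $c\Delta^{1/2}$ is later used as $c\Delta$. The displacement between
the two hitting times is bounded by its drift alone. Finally, both exit points
are conditioned on $\bar A$, which does not produce a coupling with marginal
$\pi_T$. Statistical rates for spherical FHDM are proved in \cite{bt}, assuming
exact simulation.

\paragraph{Strong Approximation of Exit Times}
Bouchard and Menozzi \cite{bm} obtained order $1/2-\varepsilon$ for the exit time
in $L^1$. The closest work to ours is \cite{bgg}, which reaches the optimal order
$1/2$, and order $1/4$ for the stopped process in $L^2$. The exponent in our
$\W_2$ bound is therefore the one that their result suggests. Their proof
combines Freidlin-type moment inequalities, a change of measure, and a recursion
over successive boundary crossings. It also covers unbounded horizons and
non-Markov processes, which we do not treat. We borrow two ideas found there:
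each crossing is detected with a probability bounded away from zero, and a
quadratic function of the distance to the boundary controls the time to exit.
In comparison, we use the first idea to bound a depth instead of a time. The
second is then needed only once, for the exact process, and the change of
measure and the recursion on exit times disappear.

\paragraph{Overshoot and Exit Events}
The bias of order $\sqrt\Delta$ caused by discrete monitoring is well known
\cite{bgk,gobet,gm04,gm07}, and it is the mechanism behind our counterexamples.
Gobet and Menozzi \cite{gm10} give sub-Gaussian overshoot bounds under stronger
regularity; Proposition~\ref{pr:D} is a cruder relative. Modali and Tanaka
\cite{mt} bound the probability that the two exit indicators disagree. They
assume a boundary layer estimate near $T$ with some exponent $\nu$ and obtain
order $\nu/(2+2\nu)$ for the Euler scheme. Proposition~\ref{pr:deadline} gives
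order $1/2$ without that assumption. Its test function is the classical Brownian
first passage density with a smaller power of time.

\section{Counterexamples}

We test Theorem~\ref{th:main} on standard Brownian motion with $\Delta=1/n$ and
the uniform grid. Here $\bZ=Z$, so all of the error is stopping error. Both
examples satisfy every hypothesis of Theorem~\ref{th:main}, and their proofs are
in Appendix~\ref{apx:lower}. They show that
\begin{itemize}
\item for $p>1$, the bound \eqref{eq:claim} fails and our rate is optimal;
\item for $p=1$, the bound \eqref{eq:claim} fails for a fixed initial law, and
our logarithm is necessary if the constant is to be uniform in the starting
point.
\end{itemize}

\paragraph{Hitting the Ends of an Interval}
Up to scaling, this is the Boolean hitting scheme of \cite{ye} with one bit.

\begin{proposition}\label{pr:interval}
Let $V=(-1,1)$ and $Z_0=1/2$. There are a fixed $T$ and $c_0>0$ such that
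$\W_p^p[\bar\pi_T,\pi_T]\ge c_0\sqrt\Delta$ for all $p>0$ and all $n$.
\end{proposition}

\paragraph{Hitting a Line}
Here the start may be close to the boundary.

\begin{proposition}\label{pr:line}
Let $V=\{x\in\R^2:x_1>0\}$, $T=17$, and $Z_0=(y,0)$ with $y\in(0,1]$ possibly
random. There are $c_0,C_0>0$ such that, for all large $n$ and every law of $y$,
\[
\W_1[\bar\pi_T,\pi_T]\ge
c_0\,\PP(y\le\Delta)\sqrt\Delta\log(1/\Delta)-C_0\sqrt\Delta .
\]
\end{proposition}

Taking $y=\Delta$ matches Theorem~\ref{th:main}. Taking the fixed law
$\PP(y\le s)=(\log(e/s))^{-1/2}$ gives $\W_1^2/\Delta\to\infty$.

\section{Conclusion}

The squared $\W_2$ discretization error of FHDM is of order $\Delta^{1/2}$ in
the worst case, not $\Delta$, and this follows from a few elementary estimates
on one scalar process. One reading of \eqref{eq:claim} is left undecided: $\W_1$
with a fixed deterministic start and a constant that may depend on that start.
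There we prove \eqref{eq:claim} only up to a factor $\log^2(e/\Delta)$.

\appendix
\section{Appendix}

\subsection{Proofs of the Boundary Tools}\label{apx:tools}

\begin{proof}[Proof of Proposition~\ref{pr:g}]
The function $v=\max(\|\sigma^\top\nabla\delta\|,2/L)$ is Lipschitz, bounded, and
bounded away from zero. Mollifying it at a small fixed scale gives
$\tilde v\in C_b^2$ with $|v/\tilde v-1|\le0.01$. Put $g=0.9\,\delta/\tilde v$.
Then
\[
\sigma^\top\nabla g=0.9\,\sigma^\top\nabla\delta/\tilde v
-g\,\sigma^\top\nabla\tilde v/\tilde v .
\]
If $|g|\le r_0$ and $r_0$ is small, then $|\delta|\le r$. So the first term has
norm in $[0.891,0.909]$, and the second has norm at most $Cr_0$. Hence
$a=\|\sigma^\top\nabla g\|^2\in[3/4,7/8]$ for small $r_0$. The bounds by $K$
follow from It\^o's formula.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:D}]
We may take $q\ge2$. The path error is bounded in the textbook way. The
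coefficients of $e_t=Z_t-\bZ_t$ are at most
$L(\|e_t\|+\|\bZ_t-\bZ_{[t]}\|)$, and
$\E\|\bZ_t-\bZ_{[t]}\|^q\le C\Delta^{q/2}$. By It\^o's formula and Young's
inequality,
$\E\|e_t\|^q\le C\int_0^t(\E\|e_s\|^q+\Delta^{q/2})\,ds$.
Gronwall's lemma and then BDG give
$\E\sup_{t\le T}\|e_t\|^q\lesssim\Delta^{q/2}$. Since $g$ is Lipschitz, it
remains to bound $H$.

The coefficients of $\bZ$ are bounded. So, by BDG and Markov's inequality, there
is $h=C\sqrt\Delta$ with the following property. For every stopping time
$\rho\le T$, with conditional probability at least $1/2$ given $\F_\rho$,
\[
|\bX_t-\bX_\rho|<h\quad\text{for all }t\in I=[\rho,(\rho+\Delta)\wedge T].
\]
Fix $j\ge1$, and let $\rho$ be the first time at which $\bX=-jh$, capped at $T$.
The event $\{H\ge jh\}$ belongs to $\F_\rho$. If it and the displayed event both
occur, then $-(j+1)h<\bX<0$ on $I$. As $I$ contains a grid point or $T$, we get
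$\bt\wedge T\le\max I$, and hence $H<(j+1)h$. Therefore
\[
\PP\big(H\ge(j+1)h\big)\le\tfrac12\,\PP(H\ge jh),
\]
which gives $\E H^q\le Ch^q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:delay}]
Write $\E_\theta=\E[\,\cdot\mid\F_\theta]$, and first let
$\ell\le\ell_0=\min(r_0,1/(16K))$. If $\theta=T$, the probability is zero. If
$\theta<T$ and $X_\theta\ge\ell$, then $\E_\theta D\ge\ell$ by
\eqref{eq:sandwich}, and there is nothing to prove. Otherwise let
\[
\rho=\eta\wedge\inf\{t\ge\theta:|X_t|\ge\ell\},\qquad \phi(x)=2\ell x-x^2 .
\]
On $[\theta,\rho]$, the drift of $\phi(X_t)$ is
$2(\ell-X_t)\beta_t-a_t\le4\ell K-\frac34\le-\frac12$. Also
$\phi(x)\ge x^2-4\ell x^-$ for $|x|\le\ell$. It\^o's formula and
\eqref{eq:sandwich} give
\[
\E_\theta\big[X_\rho^2+\tfrac12(\rho-\theta)\big]
\le\phi(X_\theta)+4\ell\,\E_\theta X_\rho^-\le6\ell\,\E_\theta D .
\]
If $\eta-\theta\ge\ell^2$, then $|X_\rho|=\ell$ or $\rho-\theta\ge\ell^2$, so the
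bracket is at least $\ell^2/2$. The conditional probability is thus at most
$12\,\E_\theta D/\ell$.

For $\ell_0<\ell\le\sqrt T$, use the bound at $\ell_0$, which costs a factor of
at most $\sqrt T/\ell_0$. For $\ell>\sqrt T$, the event is empty.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:deadline}]
On $\{\theta\ge T-1\}$ and for $T-1\le t\le\theta$, put
\[
s=T-t+\ell^2,\qquad Y=X_t+\ell+K(T-t),\qquad
F_t=e^{16K^2s}\,s^{-9/8}\,Y e^{-Y^2/(2s)} .
\]
Since $\theta\le\tau$, we have $X_t\ge0$. So $\ell\le Y\le C$ and
$\ell^2\le s\le2$. By It\^o's formula, the drift of $F_t$ is
\[
F_t\left[-16K^2+\frac{9-12a_t}{8s}-\frac{(1-a_t)Y^2}{2s^2}
+(\beta_t-K)\Big(\frac1Y-\frac Ys\Big)\right].
\]
If $X_t\le r_0$, then $3/4\le a_t\le7/8$ and $-2K\le\beta_t-K\le0$, so the
bracket is at most
\[
-16K^2-\frac{Y^2}{16s^2}+\frac{2KY}{s}=-\Big(\frac{Y}{4s}-4K\Big)^2\le0 .
\]
If $X_t>r_0$, then $Y>r_0$, and the factor $e^{-Y^2/(2s)}$ bounds the drift by a
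constant independent of $\ell$. Also $F_{T-1}\le C$. Hence
$\E[F_\theta;\theta\ge T-1]\le C$. On $\{\lambda\le\ell\}$ we have
$\theta\ge T-1$ and, at time $\theta$, $\ell^2\le s\le2\ell^2$ and
$\ell\le Y\le(2+K)\ell$. There $F_\theta\ge c\,\ell^{-5/4}$ with $c>0$, which
proves the first claim. In particular, $\lambda>0$ almost surely and
$\E\lambda^{-6/5}\le C$.

For \eqref{eq:B}, condition on $Z_0$, which is allowed because no constant so far
depends on the starting point. The event $A\cup\bar A$ is in $\F_\theta$ and
contains $B$. On it, either $\lambda=X_\theta\le D$, or $\lambda^2=T-\theta$. In
the second case $B$ forces $\eta-\theta=\lambda^2$, and
Proposition~\ref{pr:delay} applies. In both cases,
\[
\PP(B\mid\F_\theta)\lesssim\E[D\mid\F_\theta]/\lambda .
\]
Since $S$ is $\F_\theta$-measurable, H\"older's inequality and
Proposition~\ref{pr:D} give
\[
\E[S^q;B]\lesssim\E[S^qD/\lambda]
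\le\|S^q\|_{L^{12}}\|D\|_{L^{12}}\|1/\lambda\|_{L^{6/5}}
\lesssim(1+\|Z_0\|^q)\sqrt\Delta .\qedhere
\]
\end{proof}

\subsection{Discretization Error Analysis}\label{apx:main}

\begin{proof}[Proof of Theorem~\ref{th:main}]
On $A\cap\bar A$ we have $\|Z_\tau-\bZ_{\bt}\|\le D+\|Z_\eta-Z_\theta\|$. By BDG,
which holds for all $p>0$, and Propositions~\ref{pr:D} and~\ref{pr:delay},
\[
\E\|Z_\eta-Z_\theta\|^p\lesssim\E(\eta-\theta)^{p/2}
\lesssim\int_0^{\sqrt T}\ell^{p-1}\min\big(1,\sqrt\Delta/\ell\big)\,d\ell
\lesssim\omega_p(\Delta).
\]
As $\E D^p\lesssim\Delta^{p/2}\le\omega_p(\Delta)$, this gives
\begin{equation}\label{eq:good}
\E\big[\|Z_\tau-\bZ_{\bt}\|^p;A\cap\bar A\big]\lesssim\omega_p(\Delta).
\end{equation}

We now couple the conditional laws as in rejection sampling. By hypothesis
$\PP(A)\ge3/4$, so \eqref{eq:B} gives $\PP(\bar A)\ge1/2$ for small $\Delta$.
Hence the $p$-th moments of $\pi_T$ and $\bar\pi_T$ are $\lesssim m$, where
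$m=1+\E\|Z_0\|^p$. In particular, $w=\W_p^p[\bar\pi_T,\pi_T]$ is finite. Take an
optimal coupling $(\xi,\bar\xi)$ of $\pi_T$ and $\bar\pi_T$, independent of
$(Z_0,W)$, and set
\[
\zeta=\begin{cases}Z_\tau&\text{on }A,\\ \xi&\text{otherwise,}\end{cases}
\qquad\qquad
\bar\zeta=\begin{cases}\bZ_{\bt}&\text{on }\bar A,\\ \bar\xi&\text{otherwise.}\end{cases}
\]
Then $\zeta\sim\pi_T$ and $\bar\zeta\sim\bar\pi_T$, so
\[
w\le\E\big[\|Z_\tau-\bZ_{\bt}\|^p;A\cap\bar A\big]
+\PP(A^c\cap\bar A^c)\,w+\E\big[\|\zeta-\bar\zeta\|^p;B\big].
\]
The middle term is at most $w/4$. On $B$, the pair $(\zeta,\bar\zeta)$ is either
$(Z_\theta,\bar\xi)$ or $(\xi,\bZ_\theta)$. By independence and \eqref{eq:B}, the
last term is $\lesssim\E[S^p;B]+m\,\PP(B)\lesssim m\sqrt\Delta$. With
\eqref{eq:good}, we obtain $\frac34w\lesssim m\,\omega_p(\Delta)$.
\end{proof}

\subsection{Proofs of the Counterexamples}\label{apx:lower}

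In both examples $\bZ=Z$, so $\tau\le\bt$, $\bar A\subset A$ and
$B=A\setminus\bar A$. Let $N$ be a standard normal variable and
$\gamma=\PP(N\ge1)/2$.

\begin{proof}[Proof of Proposition~\ref{pr:interval}]
The assumptions hold with $L=2$, $r=1/2$, and any $\delta\in C_b^2$ that equals
$1-x^2$ on $[-2,2]$ and is below $-1$ elsewhere. Take $T=4k$ with $k\ge3$. From
any start, $\PP(|Z_4|<1)\le2/\sqrt{8\pi}<1/2$. Hence
$\PP(\tau\ge T-1)\le2^{1-k}\le1/4$.

By \eqref{eq:B} with horizon $4$, we have
$\PP(\tau\le4<\bt)\le C_1\sqrt\Delta$ from any start in $V$. Split $[0,T]$ into
$k$ blocks of length $4$. On $B$, every block ends in $V$, and one of them
contains an undetected exit. The Markov property gives
$\PP(B)\le C_1k2^{1-k}\sqrt\Delta$. Fix $k$ so large that, for all $n$,
\begin{equation}\label{eq:den}
\PP(\bar A)\ge(1-\gamma\sqrt\Delta/2)\,\PP(A).
\end{equation}

Let $\kappa$ be the hitting time of $0$. Reflecting the path after $\kappa$
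preserves its law, $\tau$ and $\bt$. So exits after $\kappa$ have mean sign zero,
while exits before $\kappa$ are positive. With
$\alpha=\PP(\tau\le T\wedge\kappa)>0$ and
$\bar\alpha=\PP(\bt\le T\wedge\kappa)$, this gives
\[
\int\operatorname{sgn}\,d\pi_T=\frac{\alpha}{\PP(A)},\qquad
\int\operatorname{sgn}\,d\bar\pi_T=\frac{\bar\alpha}{\PP(\bar A)} .
\]
Condition on $\F_\tau$, on the event $\{\tau\le T\wedge\kappa\}$. Then
$Z_\tau=1$, and almost surely $\tau$ is not a multiple of $\Delta$. Let $t$ be
the next multiple. With probability $\gamma$, both $Z_t<1$ and
$Z_{t+\Delta}-Z_t\le-\sqrt\Delta$. Given this, the path after $t+\Delta$ visits
$(-\infty,0]$ before $1$ with probability at least $\sqrt\Delta$, and then
$\bt>\kappa$. Thus $\bar\alpha\le(1-\gamma\sqrt\Delta)\alpha$.

Together with \eqref{eq:den} and $1-x\le(1-x/2)^2$, this shows that the two mean
signs differ by at least $\alpha\gamma\sqrt\Delta/2$. Under any coupling, the
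signs therefore disagree with probability at least $\alpha\gamma\sqrt\Delta/4$.
Both laws live on $\{|x|\ge1\}$, so the two points are then at distance at least
$2$. Since $\alpha$ does not depend on $n$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:line}]
The assumptions hold with $\delta=\tanh x_1$, $L=3$ and $r=1/2$. Moreover,
$\PP(\tau>t\mid y)=\PP(|N|\le y/\sqrt t\mid y)\le y/\sqrt t$, so
$\PP(\tau\ge16)\le1/4$. For large $n$, \eqref{eq:B} gives $\PP(\bar A)\ge1/2$.

Put $u=\E[\sqrt T-\sqrt{\tau\wedge T}]$, and define $\bar u\le u$ in the same way
from $\bt$. The second coordinate of $Z$ is independent of $(\tau,\bt)$. Testing
against the $1$-Lipschitz function $|x_2|$ gives
\[
\sqrt{\pi/2}\;\W_1[\bar\pi_T,\pi_T]
\ge\E[\sqrt{\bt}\mid\bar A]-\E[\sqrt\tau\mid A]
=\frac{u}{\PP(A)}-\frac{\bar u}{\PP(\bar A)}
\ge u-\bar u-4\sqrt T\,\PP(B).
\]
The last term is $O(\sqrt\Delta)$ by \eqref{eq:B}, and
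\[
u-\bar u=\int_0^T\PP(\tau\le t<\bt)\,\frac{dt}{2\sqrt t}.
\]
Let $y\le\Delta\le t\le T$. We have $\bt>t$ if the first coordinate gains at
least $\sqrt\Delta$ in the first step and then stays positive for a further time
$t$. Hence, for large $n$ and an absolute constant $c_1>0$,
\[
\PP(\tau\le t<\bt\mid y)\ge2\gamma\,\PP\big(|N|\le\sqrt{\Delta/t}\big)
-\Delta/\sqrt t\ge c_1\sqrt{\Delta/t}.
\]
Integrating over $t\in[\Delta,T]$ gives
$u-\bar u\ge\frac{c_1}{2}\,\PP(y\le\Delta)\sqrt\Delta\log(T/\Delta)$.
\end{proof}

\end{document}
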